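\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Sum}{\mathsf{Sum}}

\title{Residual Balancing Beyond the $n^{-1/4}$ Rate:\\
The Sharp Sparsity--Smoothness Threshold\\ for Additive Outcome Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a sparse additive outcome model permits $\sqrt n$-consistent estimation of the average treatment effect on the treated with no model for the propensity score. Suppose that $k$ of $p\ge n$ covariates affect the outcome through unknown functions of smoothness $s>1/2$, that $\log p=o(n^{1/(2s+1)})$, and that overlap is the only assumption on the design. We prove that the $\sqrt n$ rate is attainable if and only if $k=O\{(n/\log p)^{1/2-1/(4s)}\}$. Existing guarantees stop at $k\asymp n^{1/2-1/(2s+1)}$, where the regression error reaches $n^{-1/4}$. Our estimator passes this point by estimating the bias left by the balancing weights directly, without a fitted regression. It is asymptotically normal below the threshold, and over a polynomial range above it the estimator is minimax up to a subpolynomial factor. We extend it to nonlinear links, and give a polynomial-time version that reaches every sparsity exponent below the threshold on well-conditioned designs.
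\end{abstract}

\section{Introduction}

With many confounders, a credible model of treatment assignment can be hard to obtain. Approximate residual balancing (ARB) does without one. \citet{aiw} showed that if the control outcome is linear in $k$ of $p$ covariates, then a lasso fit corrected by balancing weights gives $\sqrt n$ inference when $k\log p=o(\sqrt n)$.

\citet{meza} asks how much of this survives when the outcome is nonlinear. For a known link, that paper adds a second-order balance constraint and assumes $k^2\log p=o(\sqrt n)$. When the nonlinearity must itself be estimated, it gives sufficient conditions that trade sparsity against smoothness, and these force $p=o(n)$. This leaves open what the true trade-off is. How many unknown functions, of what smoothness, can an outcome model contain before a propensity model becomes indispensable?

General theory suggests an answer. Residual balancing has a remainder of the order of the squared regression error \citep{hw,gu}, so one expects the boundary to lie where that error equals $n^{-1/4}$. Consider a sum of $k$ univariate functions of smoothness $s$. Its squared regression error is $kn^{-2s/(2s+1)}+k\log p/n$ \citep{rwy}, and the predicted boundary is $k\asymp n^{1/2-1/(2s+1)}$.

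We show that the boundary lies further out, at
\begin{equation}\label{eq:threshold}
k\asymp\Big(\frac{n}{\log p}\Big)^{\frac12-\frac1{4s}} .
\end{equation}
The exponent rises from $1/6$ to $1/4$ when $s=1$, and from $3/10$ to $3/8$ when $s=2$. In the new range the propensity score is unrestricted apart from overlap, and the outcome model cannot be estimated at rate $n^{-1/4}$.\footnote{This remains true under our bound $|m|\le 1$. The usual bump functions in the regression lower bound have supremum of order $kn^{-s/(2s+1)}$, which tends to zero in this range.} Normal inference on the treatment effect is nevertheless possible.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{A new second stage for residual balancing.} The bias left by a set of weights is a known linear functional of the outcome model. ARB evaluates it at a fitted regression. We estimate it by comparing candidate supports in pairs, which attains \eqref{eq:threshold} for every covariate distribution (Theorem~\ref{thm:upper}).
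\item \textbf{A matching lower bound.} No estimator is $\sqrt n$-consistent beyond \eqref{eq:threshold}, so the threshold is exact, including its logarithm. The bound also gives the minimax exponent over a range above the threshold (Theorem~\ref{thm:lower}).
\item \textbf{Nonlinear links.} For $s\ge2$ and bounded design densities, the rate is also attained under a known link (Theorem~\ref{thm:link}). The curvature term can now exceed $n^{-1/2}$, and we remove it by second-order balancing.
\item \textbf{A polynomial-time estimator.} On well-conditioned designs, applying ARB recursively to its own imbalance reaches every exponent below $1/2-1/(4s)$ (Theorem~\ref{thm:poly}).
\end{enumerate}

\subsection{Related work}

\paragraph{Inference without a propensity model.}
\citet{hw} extend ARB to general function classes, and \citet{lww} treat sparse generalized linear models when $k\log p=o(\sqrt n)$. The strongest general result we know is that of \citet{gu}. For a correctly specified class with critical radius $r_n$, they obtain error $n^{-1/2}+r_n^2$. They also show, in the partial linear model, that this cannot be improved using the radius alone. Our balance constraint has the same form as theirs, with a quadratic allowance whose coefficient we let diverge. The improvement comes from the second stage. Double machine learning \citep{dml} tolerates a slow outcome rate only if the propensity score is estimated quickly.

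\paragraph{Sparse additive models.}
Optimal regression rates are due to \citet{ky} and \citet{rwy}. \citet{gmw} study inference on a single component under structural conditions on the design.

\paragraph{Linear functionals over nonconvex sets.}
Affine estimators are nearly minimax over a convex set \citep{donoho}, a fact applied to treatment effects by \citet{ak}. For unions of convex sets, \citet{cailow} and \citet{jn} combine one affine estimator for each pair of sets. Our second stage is a version of their construction. Applied to the treatment effect itself, that construction would inflate the noise by $\sqrt{k\log p}$. We apply it only to the imbalance, whose modulus of continuity we show to be much smaller.

\paragraph{Lower bounds.}
We use correlated perturbations of the two nuisance functions \citep{robins}, moment matching on discrete covariates \citep{zeng}, and second-moment bounds for sparse mixtures \citep{itv,caiguo}. The new element is a design in which all $p$ covariates are slightly imbalanced, so that the confounders do not stand out.

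\medskip
Section~\ref{sec:setup} gives the model and the procedure. Section~\ref{sec:theory} states the upper and lower bounds, Section~\ref{sec:ext} treats links and computation, and Section~\ref{sec:disc} concludes. Proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

We observe $n$ i.i.d.\ triples $(X_i,W_i,Y_i)$, with $X_i\in[0,1]^p$, treatment $W_i\in\{0,1\}$ and outcome $Y_i=Y_i(W_i)$. Let $n_t$ and $n_c$ count the treated and control units. Write $e(x)=\Prob(W=1\mid X=x)$ and $m(x)=\E[Y(0)\mid X=x]$. The effect on the treated is
\[
\tau=\frac1{n_t}\sum_{W_i=1}\E[Y_i(1)\mid X_i]-\mu_c,\qquad
\mu_c=\frac1{n_t}\sum_{W_i=1}m(X_i).
\]
The treated mean $\bar Y_t$ estimates the first term, so we study $\mu_c$.

\begin{Assumption}[Unconfoundedness and overlap]\label{a:overlap}
$W\perp(Y(0),Y(1))\mid X$. For a constant $\eta\in(0,1/4]$, we have $e(X)\le1-\eta$ almost surely and $\Prob(W=1)\ge\eta$.
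\end{Assumption}

Let $\phi_1,\phi_2,\dots$ be the nonconstant functions of the trigonometric basis of $L_2[0,1]$, ordered by frequency. They are bounded by $\sqrt2$. Fix $s>1/2$. For $S\subset\{1,\dots,p\}$, let $\mathcal A_S$ consist of the functions
\[
f(x)=\theta_0+\sum_{j\in S}\sum_{l\ge1}\theta_{jl}\phi_l(x_j),
\qquad \sum_{l\ge1}l^{2s}\theta_{jl}^2\le1\quad\text{for each } j\in S .
\]

\begin{Assumption}[Sparse additivity]\label{a:model}
$m\in\mathcal A_S$ for some $S$ with $|S|=k$, and $|m(X)|\le1$ almost surely.
\end{Assumption}

\begin{Assumption}[Noise]\label{a:noise}
For constants $0<\sigma_0\le1\le\sigma$, the error $\varepsilon_i=Y_i(0)-m(X_i)$ satisfies $\E[\exp(x\varepsilon_i)\mid X_i]\le\exp(\sigma^2x^2/2)$ for all real $x$, and $\sigma_i^2:=\operatorname{Var}(\varepsilon_i\mid X_i)\ge\sigma_0^2$.
\end{Assumption}

The covariates may be discrete, dependent or collinear. The periodic basis is therefore no restriction: one can rescale the covariates into $[1/4,3/4]$ and extend each component. Put
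\[
L=\log(p\vee n),\qquad D=(n/L)^{1/(2s)},\qquad \delta^2=kL/n,\qquad t=1+\sqrt{D/L},\qquad \alpha=1-\frac1{2s}.
\]
All our rates are expressed through
\begin{equation}\label{eq:kappa}
\kappa=\sqrt n\,t\delta^2=k\Big(\frac Ln\Big)^{\frac12-\frac1{4s}}+\frac{kL}{\sqrt n}.
\end{equation}

\begin{Assumption}[Range]\label{a:range}
$kL\le n$, and $k\le n^a$ for a constant $a<\min\{1/2,\alpha\}$.
\end{Assumption}

The exponent in \eqref{eq:threshold} is $\alpha/2$, which lies strictly inside this range. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s,a,\eta,\sigma,\sigma_0$.

We identify a function with the vector of its values at $X_1,\dots,X_n$. For $g,h\in\R^n$ and weights $w$ on the controls, define
\[
\|h\|_n^2=\frac1n\sum_{i=1}^nh_i^2,\qquad
\langle g,h\rangle_c=\frac1n\sum_{W_i=0}g_ih_i,\qquad
b_w(h)=\frac1n\Big\{\sum_{W_i=1}h_i-\sum_{W_i=0}w_ih_i\Big\},
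\]
and $\|h\|_c^2=\langle h,h\rangle_c$. We call $b_w$ the imbalance. For $|S|=k$, let $\K_S$ be the set of vectors in $[-1,1]^n$ that come from $\mathcal A_S$. It is compact and convex and contains $0$. Set $\Hc=\bigcup_{S,S'}(\K_{S'}-\K_S)$.

The procedure uses $\Lambda=Kt$, where $K$ is a sufficiently large constant.

\paragraph{Step 1: Solve the balancing problem.} Minimize $\sum_{W_i=0}w_i^2$ subject to $0\le w_i\le1/\eta$ and
\begin{equation}\label{eq:balance}
|b_w(h)|\le\Lambda\big(\|h\|_c^2+\delta^2\big)\quad\text{for all }h\in\Hc .
\end{equation}
Let $\gamma_i=w_i/n_t$. Here and below, an infeasible program returns zero weights.

\paragraph{Step 2: Compare supports in pairs.} For each $(S,S')$, choose $(g,g')\in\K_S\times\K_{S'}$ to maximize $b_w(g'-g)-2\Lambda\|g'-g\|_c^2$. Set
\[
\ell_{SS'}=b_w(g)+4\Lambda\,\langle g'-g,\,Y-g\rangle_c .
\]

\paragraph{Step 3: Estimate the remaining bias.} Let $\hat b=\min_S\max_{S'}\ell_{SS'}$.

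\paragraph{Step 4: Estimate the treatment effect.} Report
\[
\hat\mu_c=\sum_{W_i=0}\gamma_iY_i+\frac n{n_t}\,\hat b,\qquad \hat\tau=\bar Y_t-\hat\mu_c .
\]

Replacing $\hat b$ by $b_w(\hat m)$, for a fitted regression $\hat m$, gives the usual form of ARB. Our procedure needs neither $\hat m$ nor sample splitting, and $k$ may be any upper bound on the sparsity.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Bias-Variance Decomposition}

For any weights and any $\hat b$,
\begin{equation}\label{eq:decomp}
\hat\mu_c-\mu_c=\sum_{W_i=0}\gamma_i\varepsilon_i+\frac n{n_t}\{\hat b-b_w(m)\}.
\end{equation}
The next result controls the second term. It holds for any union of convex models and allows an approximation error $r$, which we use in Section~\ref{sec:ext}.

\begin{prop}\label{prop:pair}
Condition on $(X_i,W_i)_{i\le n}$, and assume unconfoundedness and Assumption~\ref{a:noise}. Let $(\K_S)$ be any family of at most $\exp(n\delta^2)$ compact convex subsets of $\R^n$ with a common point. Let $w$ be fixed weights that satisfy \eqref{eq:balance}. If $m=f+r$ with $f\in\bigcup_S\K_S$, then with probability at least $1-2\exp(-n\delta^2)$,
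\[
|\hat b-b_w(m)|\le(1+8\sigma)\Lambda\delta^2+4\Lambda\delta\|r\|_c+|b_w(r)| .
\]
\end{prop}

The radius $\delta$ reflects only the cost of choosing a support. It can be far smaller than the regression error, which also includes the cost of estimating $k$ functions.

\subsection{Feasibility of the Optimization Problem}

\begin{theorem}\label{thm:feas}
Under Assumptions~\ref{a:overlap} and~\ref{a:range}, if $K$ is a sufficiently large constant, then the odds $w_i^*=e(X_i)/\{1-e(X_i)\}$ are feasible in Step~1 with probability at least $1-C/n$.
\end{theorem}

The difficulty is that \eqref{eq:balance} measures $h$ on the controls only, and at scales below the critical radius of $\Hc$. On an arbitrary design, the control norm and the pooled norm need not be comparable at those scales. The proof treats small and large values of $h$ separately.

\subsection{Asymptotic Normality}

Let $\mathcal R_n$ be the minimax error. That is, $\mathcal R_n$ is the infimum of the numbers $x$ for which some estimator has $\Prob(|\hat\mu_c-\mu_c|>x)\le1/4$ under every law that satisfies Assumptions~\ref{a:overlap}--\ref{a:noise}. We set $\mu_c=0$ if $n_t=0$.

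\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:overlap}--\ref{a:range}, with probability at least $1-C/n$,
\[
\Big|\hat\mu_c-\mu_c-\sum_{W_i=0}\gamma_i\varepsilon_i\Big|\le\frac{C\kappa}{\sqrt n},
\qquad \|\gamma\|_\infty\le\frac Cn,\qquad \|w\|_2\le\|w^*\|_2 ,
\]
where the norms are over the controls. Hence $\mathcal R_n\le C(1+\kappa)/\sqrt n$. If $\kappa\to0$, then $s_n^2=\sum_{W_i=0}\gamma_i^2\sigma_i^2$ is of exact order $1/n$ with probability tending to one, and
\[
(\hat\mu_c-\mu_c)/s_n\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
The same limit holds with $s_n^2$ replaced by $\sum_{W_i=0}\gamma_i^2\{Y_i-\hat m(X_i)\}^2$, for any $\hat m$ with $\|\hat m-m\|_c=o_p(1)$.
\end{theorem}

Under homoskedasticity, $s_n^2$ is thus at most the variance of the augmented weighting estimator that knows both $e$ and $m$.

\begin{rem}
Here is where the exponent comes from. Balancing leaves an imbalance of about $n^{-1/2}$ in each basis function. Over the first $D$ frequencies of one covariate, this is a vector of length $\sqrt{D/n}$. That vector is observed, so only one linear combination of the $D$ unknown coefficients matters. This combination can be learned to accuracy $\sqrt{L/n}$, even when the coefficients cannot be learned individually. The $k$ active covariates then contribute $k\sqrt{DL}/n$, and the higher frequencies contribute $kD^{1/2-s}/\sqrt n$. Our choice of $D$ equates the two.
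\end{rem}

\subsection{Minimax Lower Bound}

\begin{theorem}\label{thm:lower}
Let $p\ge n$ and let Assumption~\ref{a:range} hold.
\begin{enumerate}
\item[(a)] If $L\le n^{1/(2s+1)}$ and $kL\le\sqrt n$, then
\[
\sqrt n\,\mathcal R_n\ge c\,(1+\kappa)\exp\big\{-C\sqrt{\log(1+\kappa)}\big\}.
\]
This holds even if the law of $X$ is known and the noise is standard normal.
\item[(b)] If the control covariates are known to be uniform on $[0,1]^p$, the minimax error is still at least $c\,n^{-1/2}\{k\,n^{-\alpha/2}/\log n\}^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $p\ge n$ and $\log p=o(n^{1/(2s+1)})$. Then
\[
\mathcal R_n=O(n^{-1/2})\quad\Longleftrightarrow\quad k=O\big\{(n/\log p)^{1/2-1/(4s)}\big\}.
\]
If moreover $\log p=n^{o(1)}$ and $k=\lfloor n^a\rfloor$ with $0\le a<\min\{1/2,\alpha\}$, then
\[
\mathcal R_n=n^{-\min\{1/2,\;1-1/(4s)-a\}+o(1)} .
\]
\end{corollary}

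Part (a) uses discrete covariates. Part (b) shows that the threshold exponent does not improve on the most regular design. When $\log p\ge n^{1/(2s+1)}$, the second term of \eqref{eq:kappa} dominates, and $\kappa\to0$ becomes the condition of \citet{aiw} for linear models.

\section{Extensions}\label{sec:ext}

\subsection{A known link and second-order balance}

Let $m=\psi\circ f$, where $f$ satisfies Assumption~\ref{a:model} and $\psi\in\mathcal C^2[-1,1]$ is known. Logistic additive models are an example. Take a pilot $\hat f:[0,1]^p\to[-1,1]$ that is independent of the sample.\footnote{For instance, set aside each control with probability $1/2$. Given their number, the remaining units are i.i.d., satisfy overlap with constant $\eta/2$, and have the same target $\mu_c$.} For $g\in\bigcup_S\K_S$, define the linearization and its remainder by
\[
\mathcal Tg=\psi(\hat f)+\psi'(\hat f)(g-\hat f),\qquad r_g=\psi(g)-\mathcal Tg .
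\]
Run the procedure with $\mathcal T\K_S$ in place of $\K_S$. In Step~1, also impose \eqref{eq:balance} on the constant vector $\delta$ and on every $r_g$. The leading part of $r_g$ is $\frac12\psi''(\hat f)(g-\hat f)^2$, so this is a form of the second-order constraint proposed by \citet{meza}.

\begin{theorem}\label{thm:link}
Let Assumptions~\ref{a:overlap}, \ref{a:noise} and~\ref{a:range} hold, and allow constants to depend on $\psi$.
\begin{enumerate}
\item[(a)] If $\|\hat f-f\|_{L_4}^4=O_p(\delta^2)$, then $\hat\mu_c-\mu_c=\sum_{W_i=0}\gamma_i\varepsilon_i+O_p(\kappa/\sqrt n)$. The normal limit of Theorem~\ref{thm:upper} holds when $\kappa\to0$.
\item[(b)] Suppose that $\psi'>0$, $s\ge2$, $\kappa=O(1)$, and that $X$ has a density bounded between positive constants. Then least squares on a control sample of size $\asymp n$ meets the condition in (a).
\item[(c)] If $\psi'(0)\neq0$, then Theorem~\ref{thm:lower}(a) holds for this model.
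\end{enumerate}
\end{theorem}

Without the second-order constraint, the available bound on $b_w(r_f)$ is the squared regression error. That bound exceeds $n^{-1/2}$ throughout the new range of $k$.

\subsection{Unknown links}

Because Theorem~\ref{thm:upper} allows any design, it also covers
\[
m(x)=\sum_{j=1}^k\psi_j(x^\top\beta_j),\qquad \|\beta_j\|_0\le d,\quad \|\beta_j\|_2\le1 .
\]
Suppose that $|m(X)|\le1$ and $|X^\top\beta_j|\le1$ almost surely. Suppose also that the unknown links have bounded Sobolev norms of order $s$ on $[-1,1]$.

Extend each link to a function supported in $(-2,2)$. As new covariates, take $k$ copies of $x^\top\beta$, clipped to $[-2,2]$ and rescaled, for each $d$-sparse $\beta$ on a grid of mesh $(p\vee n)^{-C}$ in $[-1,1]^p$. There are $\exp\{O(dL)\}$ of them. The links are H\"older continuous, so $m$ is within $n^{-2}$ of a $k$-sparse additive function of the new covariates. Proposition~\ref{prop:pair} absorbs this error. After rescaling the outcome by a constant, we obtain asymptotic normality whenever
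\[
k(dL/n)^{1/2-1/(4s)}+kdL/\sqrt n\to0 .
\]
For a single index this requires only $s>1/2$ and $dL=o(\sqrt n)$, whereas \citet{meza} needs $s\ge3$ and $p=o(n)$. That case is also within reach of the squared-error bounds cited above. The gain over those bounds arises when the number of links grows.

\subsection{A polynomial-time estimator}

Steps 1--3 search over all supports. The following condition lets us avoid the search.

\begin{Assumption}[Well-conditioned design]\label{a:design}
For a constant $c_0>0$ and all finitely supported coefficient arrays $v$,
\[
\E\Big[\Big\{v_0+\sum_{j,l}v_{jl}\phi_l(X_j)\Big\}^2\,\Big|\,W=0\Big]\ge c_0\|v\|_2^2 .
\]
\end{Assumption}

It holds, for example, if the control density is at least $c_0$. It does not require the inverse Gram matrix to be sparse.

Let $\Phi(x)$ collect the constant, as block $0$, and the functions $\phi_l(x_j)$ with $l\le\lceil n^{4/(2s-1)}\rceil$, as block $j$. Let $\theta$ hold the corresponding coefficients of $m$. Put $\lambda=\sqrt{L/n}$. Fix an integer $R\ge1$, and split the controls into $R+1$ folds of nearly equal size. We define two families of estimators of linear forms in $\theta$, starting from $\Est_0\equiv0$.

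\paragraph{Step 1: Threshold.} Given a vector $b$, let $b^{(j)}$ be its restriction to block $j$ and to frequencies at most $D_q=\lceil\lambda^{-(1-\alpha^q)/s}\rceil$. Among $\Est_q(b^{(0)}),\dots,\Est_q(b^{(p)})$, keep the $k+1$ that are largest in absolute value. Call their sum $\Sum_q(b)$. Thresholding is the standard way to estimate a sparse sum \citep{cct}.

\paragraph{Step 2: Balance.} Given $v$ and $1\le q\le R$, choose weights $\gamma$ on fold $q$ to minimize $\|\gamma\|_2$ subject to $\|b\|_\infty\le K\lambda\|v\|_2$, where $b=v-\sum_i\gamma_i\Phi(X_i)$. Set $\Est_q(v)=\sum_i\gamma_iY_i+\Sum_{q-1}(b)$.

\paragraph{Step 3: Estimate $\mu_c$.} Let $\bar\Phi_t$ be the treated mean of $\Phi$. On fold $R+1$, minimize $\|\gamma\|_2$ subject to $0\le\gamma_i\le K/n$ and $\|b\|_\infty\le K\lambda$, where $b=\bar\Phi_t-\sum_i\gamma_i\Phi(X_i)$. Compute $\sum_i\gamma_iY_i+\Sum_R(b)$.

\paragraph{Step 4: Cross-fitting.} Average the estimate, and the weights of Step~3, over the cyclic rotations of the folds.

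\medskip
This requires $O(p^R)$ quadratic programs, each of polynomial size.

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{a:overlap}--\ref{a:noise} and~\ref{a:design} hold, and let $K$ be large enough in terms of $R$ and the constants in those assumptions. If
\[
k\sqrt L\,(L/n)^{\left(\frac12-\frac1{4s}\right)(1-\alpha^R)}\to0,
\]
then the recursive estimator satisfies $(\hat\mu_c-\mu_c)/s_n\to\mathcal N(0,1)$ in distribution, with $s_n^2=\sum_{W_i=0}\gamma_i^2\sigma_i^2$ of order $1/n$.
\end{theorem}

When $p$ is polynomial in $n$, every sparsity exponent below $1/2-1/(4s)$ is therefore reached with a fixed $R$. By Theorem~\ref{thm:lower}(b), no exponent above it is possible under Assumption~\ref{a:design}.

\section{Discussion and Conclusion}\label{sec:disc}

For sparse additive outcomes, $\sqrt n$ estimation without a propensity model is possible exactly up to $(n/\log p)^{1/2-1/(4s)}$ active components. The familiar $n^{-1/4}$ requirement arises here from plugging a regression fit into the imbalance. A fit must learn many coefficients for each covariate, while the treatment effect depends on one combination of them. In a sparse linear model each covariate has a single coefficient, so the distinction does not appear.

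Two gaps remain. Above the threshold, our upper and lower bounds differ by a factor $\exp(C\sqrt{\log\kappa})$. Also, the estimator that reaches the exact threshold on arbitrary designs searches over all supports. The polynomial-time version needs Assumption~\ref{a:design} and gives up an arbitrarily small power of $n$ in the sparsity.

\appendix
\section{Proofs}

Write $N(u,\mathcal G,\|\cdot\|)$ for covering numbers. Besides the inequalities of Hoeffding, Bernstein and Chernoff, we use four standard facts.
\begin{enumerate}
\item[(F1)] \emph{Dudley's inequality} \citep[Section 8.1]{versh}. Suppose that $Z(0)=0$ and that $Z(g)-Z(g')$ is centered and sub-Gaussian with scale $C\|g-g'\|_n/\sqrt n$. Let $\mathcal G\ni0$ have radius at most $\varrho$. With probability at least $1-2e^{-x}$,
\[
\sup_{\mathcal G}|Z|\le \frac{C}{\sqrt n}\Big\{\int_0^{\varrho}\sqrt{\log N(u,\mathcal G,\|\cdot\|_n)}\,du+\varrho\sqrt x\Big\}.
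\]
\item[(F2)] \emph{Dual Sudakov inequality} \citep[Section 3.3]{lt}. If the $n$ rows of $A$ have Euclidean norm at most $x$, then the image of the unit ball under $A$ has $\log N(u,\cdot,\|\cdot\|_\infty)\le Cx^2u^{-2}\log n$.
\item[(F3)] Let $\xi$ be a vector of independent fair signs. If $\|u\|_2\|v\|_2\le c$, then
\[
\E\exp\{(u^\top\xi)(v^\top\xi)\}\le\exp\{u^\top v+C\|u\|_2^2\|v\|_2^2\}.
\]
This holds because a product of sub-Gaussian variables is sub-exponential \citep[Section 2.7]{versh}.
\item[(F4)] For independent uniform $k$-subsets $S,S'$ of a set of size $p$, we have $\E e^{x|S\cap S'|}\le\exp\{k^2(e^x-1)/p\}$. This follows from Hoeffding's comparison of sampling with and without replacement.
\end{enumerate}
We take $n$ large throughout, since smaller $n$ only affect constants.

\subsection{Proof of Proposition \ref{prop:pair}}

\begin{proof}
Write $b=b_w$. Fix $(S,S')$, and let $h=g'-g$ at the maximizer in Step~2. The sets intersect, so the maximum is nonnegative. Thus $2\Lambda\|h\|_c^2\le b(h)\le\Lambda(\|h\|_c^2+\delta^2)$, which gives $\|h\|_c\le\delta$.

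If $f\in\K_S$, the first-order condition in $g$ gives
\[
b(f)\ge b(g)+4\Lambda\langle h,f-g\rangle_c .
\]
If $f\in\K_{S'}$, the first-order condition in $g'$ gives $b(f-g')\le4\Lambda\langle h,f-g'\rangle_c$. Hence
\[
b(f)\le b(g)+4\Lambda\langle h,f-g\rangle_c+b(h)-4\Lambda\|h\|_c^2
\le b(g)+4\Lambda\langle h,f-g\rangle_c+\Lambda\delta^2 .
\]
Let $f\in\K_{S^*}$. On the controls $Y=f+r+\varepsilon$, so for all $S$ and $S'$,
\begin{align*}
\ell_{S^*S'}&\le b(f)+4\Lambda\langle h_{S^*S'},\varepsilon+r\rangle_c,\\
\ell_{SS^*}&\ge b(f)-\Lambda\delta^2+4\Lambda\langle h_{SS^*},\varepsilon+r\rangle_c .
\end{align*}
The vectors $h$ do not depend on the outcomes. Each $\pm\langle h,\varepsilon\rangle_c$ therefore exceeds $2\sigma\delta^2$ with probability at most $\exp(-2n\delta^2)$. We need to exclude at most $2\exp(n\delta^2)$ such events. Also $|\langle h,r\rangle_c|\le\delta\|r\|_c$. The claim now follows from
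\[
\min_S\ell_{SS^*}\le\hat b\le\max_{S'}\ell_{S^*S'}\qquad\text{and}\qquad b(m)=b(f)+b(r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:feas}}

\begin{lemma}\label{lem:entropy}
For every $X_1,\dots,X_n$ and $0<u\le1$,
\begin{equation}\label{eq:entropy}
\begin{aligned}
\log N(u,\Hc,\|\cdot\|_n)&\le C\{kL+k(\sqrt k/u)^{1/s}\},\\
\log N(u,\Hc,\|\cdot\|_\infty)&\le C\{kL+k(\sqrt k/u)^{1/s}\log(n/u)\}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
There are at most $e^{kL}$ supports, so it suffices to cover one $\K_S$. Its elements have the form $\theta_0\mathbf 1+Av$, where $\|v\|_2\le1$, $|\theta_0|\le Ck$ and $A_{i,(j,l)}=\sqrt k\,l^{-s}\phi_l(X_{ij})$. The rows of $A$ have norm at most $Ck$. For an integer $d\ge1$, deleting the $kd$ columns with $l\le d$ leaves rows of squared norm at most $Ck^2d^{1-2s}$.

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $A/\sqrt n$. Then $\varsigma_1\le Ck$ and $\sum_{i>kd}\varsigma_i^2\le Ck^2d^{1-2s}$. It follows that $\varsigma_{2kd}^2\le Ckd^{-2s}$, so $\varsigma_i\le C\sqrt k(k/i)^s$ for $i\ge2k$. Discard the axes of length at most $u/2$, and cover the remaining ellipsoid by comparing volumes. The entropy at radius $u$ is at most
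\[
\sum_{\varsigma_i>u/2}\log(6\varsigma_i/u)\le2k\log(Ck/u)+Ck(\sqrt k/u)^{1/s}\le Ck(\sqrt k/u)^{1/s}.
\]
The intercept adds $\log(Ck/u)$. This proves the first bound.

For the second, take $d=\lceil(\sqrt k/u)^{1/s}\rceil$. The intercept and the frequencies $l\le d$ lie in a space of dimension at most $kd+1$ and have supremum at most $Ck$. They contribute $Ckd\log(n/u)$. By (F2), the other frequencies contribute $Ck^2d^{1-2s}u^{-2}\log n\le Ckd\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feas}]
Condition on the covariates. We use only three properties of $\Hc$: it does not depend on the treatments, it satisfies \eqref{eq:entropy}, and it lies in $[-B,B]^n$ for a constant $B$. We may assume that it is symmetric and contains $0$.

Let $e_i=e(X_i)$ and $a_i=(W_i-e_i)/(1-e_i)$. The $a_i$ are independent, centered and bounded by $1/\eta$. Moreover,
\[
b_{w^*}(h)=\frac1n\sum_ia_ih_i,\qquad 1-W_i=(1-e_i)(1-a_i).
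\]
Let $\bar h$ be $h$ with each entry clipped to $[-1/t,1/t]$.

\emph{Small values.} The two identities give
\[
b_{w^*}(\bar h)-t\|\bar h\|_c^2\le Z(\bar h)-\eta t\|\bar h\|_n^2,\qquad
Z(\bar h)=\frac1n\sum_ia_i\{\bar h_i+t(1-e_i)\bar h_i^2\}.
\]
The expression in braces is $3$-Lipschitz in $\bar h_i$, and clipping does not increase covering numbers. For $\varrho\ge\delta$, the bound \eqref{eq:entropy} and $s>1/2$ show that the integral in (F1), divided by $\sqrt n$, is at most
\[
C\varrho\Big\{\delta+\sqrt{k/n}\,(\sqrt k/\delta)^{1/(2s)}\Big\}=C\varrho\,t\delta .
\]
Apply (F1) with $\varrho=2^q\delta$ and $x=2^qkL$ for $q=0,1,\dots$. With probability at least $1-C/n$, for every $q$,
\[
|Z(\bar h)|\le C2^{3q/2}t\delta^2\quad\text{whenever }\|\bar h\|_n\le2^q\delta .
\]
On the shell $2^{q-1}\delta<\|\bar h\|_n\le2^q\delta$, the penalty $\eta t\|\bar h\|_n^2$ is at least $\eta4^{q-1}t\delta^2$. Therefore
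\begin{equation}\label{eq:small}
b_{w^*}(\bar h)\le t\|h\|_c^2+Ct\delta^2\quad\text{for all }h\in\Hc .
\end{equation}

\emph{Large values.} Let $\mathcal U=\{2^q/t:q\ge0\}\cap(0,B]$, which has $O(\log n)$ elements. Then
\[
|b_{w^*}(h-\bar h)|\le\frac{2}{\eta n}\sum_{u\in\mathcal U}u\,\#\{i:|h_i|>u\}.
\]
Fix $u$ and a minimal $u/4$-net of $\Hc$ in the supremum norm, with log-cardinality $H_u$. Attach to each net point $h^\circ$ the set $I=\{i:|h_i^\circ|>3u/4\}$. By Chernoff's inequality, $I$ contains at least $\eta|I|/2$ controls, except with probability $e^{-\eta|I|/8}$. So with probability at least $1-n^{-2}$, all these sets satisfy
\[
|I|\le C\big(\#\{i\in I:W_i=0\}+H_u+\log n\big).
\]
If $h^\circ$ approximates $h$, then $I$ contains $\{i:|h_i|>u\}$ and $|h_i|>u/2$ on $I$. In particular, $I$ contains at most $4n\|h\|_c^2/u^2$ controls. Summing over $u$ and using \eqref{eq:entropy},
\[
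|b_{w^*}(h-\bar h)|\le Ct\|h\|_c^2+C\delta^2+\frac{Ck}{n}\,k^{1/(2s)}(\log n)^2\max\{1,t^{1/s-1}\}.
\]
The last term is at most $Ct\delta^2$ provided that
\[
k^{1/(2s)}(\log n)^2\le CL\min\{t,t^{2\alpha}\}.
\]
This follows from Assumption~\ref{a:range}, because $Lt\ge\sqrt{DL}\ge n^{1/(4s)}$ and $Lt^{2\alpha}\ge L(D/L)^\alpha\ge n^{\alpha/(2s)}$. Together with \eqref{eq:small} and symmetry, this proves \eqref{eq:balance}. Finally, $0\le w_i^*\le1/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
With probability at least $1-C/n$, the weights $w^*$ are feasible and $n_t\ge\eta n/2$. The three bounds then follow from \eqref{eq:decomp}, Proposition~\ref{prop:pair} with $r=0$, and the definition of $w$. Given covariates and treatments, $\sum\gamma_i\varepsilon_i$ is centered with variance $s_n^2\le C/n$. This bounds $\mathcal R_n$.

Let $\kappa\to0$. Applying \eqref{eq:balance} to the constant vector $\delta$ gives $|b_w(\mathbf1)|\le2\Lambda\delta=2K\kappa/\sqrt{kL}\to0$. Hence $\sum\gamma_i\to1$, and $s_n^2\ge c/n$ by Cauchy--Schwarz. The weights do not depend on the outcomes and $\|\gamma\|_\infty/s_n\to0$, so Lyapunov's theorem applies conditionally. The remainder is $o_p(s_n)$.

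For the variance estimate, note that $\gamma_i^2\le C/n^2$. Chebyshev's inequality gives $\sum\gamma_i^2\varepsilon_i^2=s_n^2+o_p(1/n)$. By Cauchy--Schwarz, replacing $\varepsilon_i$ by $Y_i-\hat m(X_i)$ changes this sum by $o_p(1/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor}}

We take standard normal noise and $Y(1)=0$, and compare two priors. Under the null prior $m=0$. Suppose that under the alternative prior, with probability at least $0.9$, the law belongs to the model and $\mu_c>2x$. Suppose also that the two mixtures of data distributions are within $1/4$ in total variation. Then $\mathcal R_n\ge x$. Otherwise, the test $\mathbf 1\{\hat\mu_c>x\}$ would have error probabilities summing to at most $0.6<3/4$.

The alternative $m\equiv c/\sqrt n$ gives $\mathcal R_n\ge c/\sqrt n$, also for uniform covariates.

Fix a smooth $\varphi$ supported in $(0,1)$ with $|\varphi|\le1$, $\int\varphi=0$, $\varphi(1/4)=1$ and $\varphi(3/4)=-1$. For an integer $D$, put $\varphi_l(x)=\varphi(Dx-l+1)$ for $l\le D$. These functions have disjoint supports. Computing derivatives of integer order and interpolating shows that $\sum_l\beta_l\varphi_l$ satisfies the smoothness constraint whenever
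\begin{equation}\label{eq:sobolev}
D^{2s-1}\sum_l\beta_l^2\le c .
\end{equation}

\begin{proof}[Proof of part (a)]
We may assume that $\kappa$ exceeds a large constant, and $o(1)$ refers to $\kappa\to\infty$. Round $D$ up to an integer. The hypotheses give $D\ge L$ and $\kappa\asymp k\sqrt{DL/n}\le\sqrt D$. In particular $D$ and $n$ are large. Set
\[
J=\lceil2\sqrt{\log\kappa}\rceil,\qquad M=\lceil ne^J/D\rceil,\qquad \nu=\frac n{DM},\qquad
\rho^2=\frac{\vartheta L}{n},\qquad \zeta=\frac{\rho}{\sqrt M},
\]
where $\vartheta\le1$ is a small constant chosen below. Then
\begin{equation}\label{eq:params}
\tfrac12e^{-J}\le\nu\le e^{-J},\quad \nu^J\le\kappa^{-4},\quad k\le M,\quad k\rho\le1,\quad
nk^2\rho^4\le\vartheta^2,\quad \zeta k\sqrt n\asymp\kappa\sqrt{\vartheta\nu}.
\end{equation}

\emph{Step 1: the priors.} Take $D$ strata with $M$ atoms each, and let $l(z)$ be the stratum of atom $z$. Draw independent fair signs $\xi_{jz}$ for $j\le p$. The $j$th covariate of atom $z$ is $\{l(z)-1/2-\xi_{jz}/4\}/D$, where $\varphi_{l(z)}$ takes the value $\xi_{jz}$. Units are sampled uniformly from the $DM$ atoms.

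For each atom independently, draw $i\sim\mathrm{Binomial}(J,1/2)$ and set
\[
u_z=\frac14+\frac i{2J},\qquad e_z=1-u_z,\qquad h_z=\frac{(-1)^i}{4u_z}.
\]
The propensity of the atom is $e_z\in[1/4,3/4]$, and $|h_z|\le1$. A difference of order $J$ annihilates polynomials of lower degree, so
\begin{equation}\label{eq:match}
\E[h_zu_z\,q(u_z)]=0\quad\text{for every polynomial $q$ of degree below }J.
\end{equation}
Taking $q=1$ and computing the $J$th difference of $1/u$ gives
\[
h_*:=\E[h_ze_z]=\E h_z=\frac{2^{-J}J!\,(2J)^{-J}}{4\prod_{i=0}^J\{1/4+i/(2J)\}}\ge\frac14(4e)^{-J}.
\]

Both priors use this design. Under the alternative, draw a uniform $k$-subset $S$ and let
\[
m(x)=\sum_{j\in S}\sum_{l\le D}\beta_{jl}\varphi_l(x_j),\qquad \beta_{jl}=\zeta\sum_{z:\,l(z)=l}h_z\xi_{jz}.
\]
On the atoms, component $j$ is the vector $f_j(z)=\beta_{jl(z)}\xi_{jz}$. Write $f_A=\sum_{j\in A}f_j$.

Given $h$, the $f_j$ are i.i.d., with $\E f_j(z)=\zeta h_z$ and $\E f_j(z)^2\le\rho^2$. For $z\ne z'$, the covariance of $f_j(z)$ and $f_j(z')$ is $\zeta^2h_zh_{z'}$ within a stratum and zero across strata. Hence
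\begin{equation}\label{eq:cov}
\operatorname{Cov}(f_j\mid h)\preceq2\rho^2\mathrm{Id},\qquad
|\E[f_j(z)f_j(z')\mid h]|\le2\zeta^2\quad(z\neq z').
\end{equation}
Given $h$, the $\beta_{jl}$ are independent and sub-Gaussian with scale $\rho$. Since $D\ge\log n$, with probability $1-o(1)$,
\begin{equation}\label{eq:beta}
\sum_l\beta_{jl}^2\le8D\rho^2\quad\text{and}\quad\max_l|\beta_{jl}|\le3\rho\sqrt L\qquad\text{for all }j\in S.
\end{equation}
For small $\vartheta$, this gives \eqref{eq:sobolev} and $\sup|m|\le3\sqrt\vartheta\le1$. The law then belongs to the model.

\emph{Step 2: separation.} Let $T_z$ count all sampled units at $z$, and let $N_z$ count the controls. Put $V=T-N$, so that $n_t\mu_c=V^\top f_S$. We have $\E\|T\|_2^2\le2n$. Given $T$, the sum $V^\top h$ has independent terms, mean $nh_*$ and variance at most $\|T\|_2^2$. Given $h$ and the counts, $V^\top f_S$ has mean $\zeta k\,V^\top h$ and variance at most $2k\rho^2\|T\|_2^2$. By Chebyshev's inequality, $n_t\mu_c\ge\zeta knh_*/2$ except with probability
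\[
\frac C{h_*^2}\Big(\frac1n+\frac1{kD\nu}\Big)=o(1).
\]
Here we used $n\ge D\ge c\kappa^2$ and $\nu h_*^2\ge e^{-CJ}$. On this event, \eqref{eq:params} gives
\begin{equation}\label{eq:sep}
\sqrt n\,\mu_c\ge c\sqrt\vartheta\,\kappa e^{-CJ}.
\end{equation}

\emph{Step 3: a truncation event.} Reveal to the statistician all of $\xi$, the atom of each unit, and the treatments. This information includes the law of $X$ and has the same distribution under both priors. Given it, the $h_z$ are independent, and their distribution depends only on the counts. The conditional mean $\bar h_z$ is proportional to $\E[h_zu_z^{N_z}(1-u_z)^{T_z-N_z}]$. By \eqref{eq:match},
\begin{equation}\label{eq:hidden}
N_z\bar h_z=0\quad\text{whenever }T_z\le J .
\end{equation}

We have $\Prob(T_z=i)\le\nu^i/i!$. By the inequalities of Markov and Chernoff, with probability at least $0.999$ every stratum contains at most $2n/D$ units and
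\[
\sum_zT_z^4\le Cn,\qquad \sum_zT_z^2\,\mathbf1\{T_z>J\}\le Cn\nu^J .
\]
Condition on such counts and on $h$. For $q=1,2$ and $j,j'\in S$, define
\[
\Gamma^{(q)}_{jj'}=\frac1{n\rho^2}\sum_zN_z^qf_j(z)f_{j'}(z).
\]
For $j\ne j'$, independence and \eqref{eq:cov} give
\[
\E(\Gamma^{(q)}_{jj'})^2\le\frac{\rho^4\sum_zN_z^4+4\zeta^4(\sum_zN_z^2)^2}{n^2\rho^4}\le C(n^{-1}+M^{-2})\le Ck^{-2}.
\]
Also $\E\Gamma^{(2)}_{jj}\le C$, and $\Gamma^{(1)}_{jj}\le16$ on \eqref{eq:beta}. By Markov's inequality, with probability at least $0.995$ we have $\|\Gamma^{(1)}\|_{\rm op}\le C_1$ and $\sum_{j,j'}|\Gamma^{(2)}_{jj'}|\le C_1k$. The constant $C_1$ does not depend on $\vartheta$. Next, \eqref{eq:params}, \eqref{eq:cov} and \eqref{eq:hidden} give
\[
\zeta k\sum_{j\in S}\E\Big|\sum_z\bar h_zN_zf_j(z)\Big|
\le C\zeta k^2\big(\rho\sqrt{n\nu^J}+\zeta n\nu^J\big)\le C/\kappa .
\]
Write $Nf$ for the entrywise product. Let $G$ be the event that, for all $A\subset S$,
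\begin{equation}\label{eq:G}
f_A^\top(Nf_A)\le C_1|A|n\rho^2,\qquad
\|Nf_A\|_2^2\le C_1kn\rho^2,\qquad
\zeta k\,|\bar h^\top(Nf_A)|\le\kappa^{-1/2}.
\end{equation}
We have shown that $\Prob(G)\ge0.99$.

\emph{Step 4: the second moment.} Let $\mathcal L$ be the likelihood ratio of the alternative mixture to the null mixture. It averages the Gaussian likelihood ratio over $(S,h)$, given the revealed information. Let $\tilde{\mathcal L}$ be the same average with $\mathbf1_G$ inserted. Let $(S',h')$ be a conditionally independent copy of $(S,h)$, with corresponding $f'$ and $G'$. Then
\[
\E_0\tilde{\mathcal L}^2=\E\big[\mathbf1_G\mathbf1_{G'}\exp\{f_S^\top(Nf'_{S'})\}\big].
\]
Fix $S,S'$ and the counts, and put $I=S\cap S'$. The exponent is $U_1+U_2+U_3$, where
\[
U_1=f_I^\top(Nf'_I),\qquad U_2=f_{S\setminus I}^\top(Nf'_{S'}),\qquad U_3=(f'_{S'\setminus I})^\top(Nf_I).
\]
On $G\cap G'$, Cauchy--Schwarz gives $U_1\le C_1\vartheta L|I|$.

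For $U_2$, condition on $h'$ and on $(\xi_{jz})_{j\in S'}$, which determine $v=Nf'_{S'}$. Replace $\mathbf1_G\mathbf1_{G'}$ by the larger indicator that $v$ satisfies the last two bounds in \eqref{eq:G}. On that event $k\rho^2\|v\|_2^2\le C_1\vartheta^2$. Integrate over the signs with $j\in S\setminus I$, applying (F3) to each pair of covariate and stratum. The conditional mean of $e^{2U_2}$ given $h$ is at most
\[
\exp\{2\zeta|S\setminus I|\,h^\top v+Ck\rho^2\|v\|_2^2\}.
\]
Now integrate over $h$ using Hoeffding's lemma. Since $\zeta^2k^2\le k\rho^2$, the result is at most
\[
\exp\{2\zeta k|\bar h^\top v|+Ck\rho^2\|v\|_2^2\}\le\exp\{2\kappa^{-1/2}+C\vartheta^2\}.
\]
The same argument bounds $e^{2U_3}$, with $v=Nf_I$ and the two copies exchanged. Cauchy--Schwarz and (F4) now give
\[
\E_0\tilde{\mathcal L}^2\le\exp\{k^2p^{C_1\vartheta-1}+2\kappa^{-1/2}+C\vartheta^2\}.
\]
Recall that $k^2\le p^{2a}$ with $a<1/2$. Choosing $\vartheta$ small and then $\kappa$ large makes this at most $1.02$. Since $\E_0\tilde{\mathcal L}=\Prob(G)\ge0.99$,
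\[
\E_0|\mathcal L-1|\le0.01+(1.02-1.98+1)^{1/2}=0.21 .
\]
The total variation distance is at most $0.11$, and \eqref{eq:sep} completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Now let $D=\lceil n^{1/(2s)}\rceil$ and $\kappa_0=k\sqrt{D/n}\asymp kn^{-\alpha/2}$. We may assume $\kappa_0\ge\log n$. Set
\[
p_0=\lceil k\sqrt{n/D}\rceil\in[k,p],\qquad \omega^2=\frac1{16p_0\log n},\qquad \rho^2=\frac\vartheta n .
\]
Draw fair signs $\xi_{jl}$, and let $g_j=\sum_l\xi_{jl}\varphi_l$ for $j\le p_0$. Under both priors, $\Prob(W=1)=1/2$, the controls are uniform, and the treated have density $\prod_{j\le p_0}\{1+\omega g_j(x_j)\}$.

By Hoeffding's inequality, $\omega\sum_jg_j(X_j)\le1$ for a treated unit except with probability $n^{-2}$. Conditioning the treated law on this event bounds its density by $3$, which ensures overlap. It changes the law of the sample by at most $1/n$ in total variation, so we may compute without it.

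Under the alternative, $m=\rho\sum_{j\in S}g_j(x_j)$ for a uniform $k$-subset $S$ of $\{1,\dots,p_0\}$. For small $\vartheta$, this is in the model by \eqref{eq:sobolev}. Its treated mean is $k\rho\omega\int\varphi^2\asymp\rho\sqrt{\kappa_0/\log n}$. The sampling error of $\mu_c$ is $O_p(\rho\sqrt{k/n})$, which is of smaller order.

Let $m'$ be a copy of $m$ that is independent given the treatments and the treated covariates. Since $|mm'|\le1$,
\[
\E_0\mathcal L^2=\E\Big(\int e^{mm'}\Big)^{n_c}\le\E\exp\Big\{n_c\int mm'+n\int(mm')^2\Big\}.
\]
The second term is at most $3nk^2\rho^4\le3\vartheta^2$. The first equals $x\sum_{j\in I}\sum_l\xi_{jl}\xi'_{jl}$, where $I=S\cap S'$ and $0\le x\le\vartheta/D$.

Condition on the treatments and on the bin of every treated coordinate. These are independent of $\xi$ because $\int\varphi=0$. The products $\xi_{jl}\xi'_{jl}$ are then independent, and the mean of each is the expected squared posterior mean of $\xi_{jl}$. By Pinsker's inequality, this is at most twice the mutual information between $\xi_{jl}$ and the data. If $n_{jl}$ treated units fall in that bin, the mutual information is at most $n_{jl}\omega^2$. Hoeffding's lemma therefore gives
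\[
\E\Big[\exp\Big\{n_c\int mm'\Big\}\,\Big|\,S,S'\Big]\le\exp\Big\{|I|\Big(\frac{2\vartheta n\omega^2}{D}+\frac{\vartheta^2}{2D}\Big)\Big\}\le\exp\{3\vartheta|I|/\kappa_0\}.
\]
Since $k^2/p_0\le\kappa_0$, (F4) gives $\E_0\mathcal L^2\le e^{C\vartheta}$. Taking $\vartheta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $D/L\to\infty$, so the first term of \eqref{eq:kappa} dominates. Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, suppose that $\kappa\to\infty$ along a subsequence, and fix $a\in(\alpha/2,\min\{1/2,\alpha\})$. The models are nested in $k$, so we may replace $k$ by $\lfloor\min\{k,n^a,\sqrt n/L\}\rfloor$. The resulting $\kappa$ still diverges, and Theorem~\ref{thm:lower}(a) applies. The last claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:link}}

\begin{proof}
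(a) Condition on $\hat f$. The maps $g\mapsto\mathcal Tg$ and $g\mapsto r_g$ act entrywise and are bounded and Lipschitz. The enlarged class therefore satisfies \eqref{eq:entropy}, and the proof of Theorem~\ref{thm:feas} shows that $w^*$ is feasible.

We have $m=\mathcal Tf+r_f$ and $|r_f|\le C(f-\hat f)^2$. Markov's inequality gives $\|r_f\|_c=O_p(\delta)$. The added constraint then gives $|b_w(r_f)|=O_p(t\delta^2)$. By Proposition~\ref{prop:pair}, $\hat b-b_w(m)=O_p(t\delta^2)$. The rest follows as in Theorem~\ref{thm:upper}.

(b) The entropy bound \eqref{eq:entropy} holds for every design. Standard least squares theory for bounded classes \citep[Chapters 13 and 14]{wain}, together with overlap and $\psi'>0$, gives
\[
\|\hat f-f\|_{L_2}^2=O_p(kn^{-2s/(2s+1)}+\delta^2).
\]
The density bounds let us work with Lebesgue measure. Under it, the components $g_j$ of $\hat f-f$ are independent and centered. The embedding $H^{1/4}\subset L_4$ and interpolation give $\|g_j\|_4^4\le C\|g_j\|_2^{2(1+\alpha)}$. Also $\|\sum g_j\|_4^4\le3\|\sum g_j\|_2^4+\sum\|g_j\|_4^4$. Hence $\|\hat f-f\|_4^4\le C\|\hat f-f\|_2^{2(1+\alpha)}$.

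It now suffices that $(kn^{-2s/(2s+1)})^{1+\alpha}=O(k/n)$, or equivalently $k^\alpha=O(n^{(2s-2)/(2s+1)})$. We have $k^\alpha=O(n^{\alpha^2/2})$. For $2\le s\le5/2$, $\alpha^2/2\le0.32<(2s-2)/(2s+1)$. For $s\ge5/2$, $\alpha^2/2<1/2\le(2s-2)/(2s+1)$.

(c) Use the priors from Theorem~\ref{thm:lower}(a) for $f$, after extending $\psi$ to $\R$ with bounded second derivative. That proof applies to the regression function $\psi(0)+\psi'(0)f$. At each atom, given $h$, the value $f_S(z)$ is a sum of $k$ independent terms with mean $\zeta h_z$ and fourth moment at most $3\rho^4$. Since $k\le M$, we get $\E f_S(z)^4\le Ck^2\rho^4$. Replacing $\psi(0)+\psi'(0)f$ by $\psi(f)$ therefore costs at most $Cnk^2\rho^4\le C\vartheta^2$ in Kullback--Leibler divergence. It moves $\mu_c$ by $O_p(k\rho^2)=O_p(n^{-1/2})$, which is negligible in \eqref{eq:sep} for large $\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

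\begin{proof}
Constants may now depend on $R$ and $c_0$. The hypothesis implies $\lambda\to0$ and, eventually, $k\lambda^\alpha\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\sum_{l>d}|\theta_{jl}|\le Cd^{1/2-s}\quad\text{for every }d\ge1.
\end{equation}
Hence $\sup|m-\Phi^\top\theta|\le C/n$. Assumption~\ref{a:design} and $|m(X)|\le1$ then give $\|\theta\|_2\le C$. Condition on the treatments. With probability tending to one, $n_t$ and every fold size $n'$ are of order $n$.

\emph{Feasibility.} The argument $v$ of a call to $\Est_q$ depends only on the treated covariates and the covariates in higher folds. It is thus independent of fold $q$. Normalize it so that $\|v\|_2=1$. Let $\Sigma=\E[\Phi\Phi^\top\mid W=0]$ and $g=\Phi^\top\Sigma^{-1}v$. Under the control law, $\E[g\Phi]=v$ and $\E g^2\le1/c_0$.

Let $\bar g$ be $g$ clipped to $[-1/\lambda,1/\lambda]$. Clipping changes each entry of $\E[g\Phi]$ by at most $C\lambda$. The dimension of $\Phi$ is at most $e^{CL}$. By Bernstein's inequality, except with probability $e^{-(R+2)L}$, the weights $\bar g(X_i)/n'$ have imbalance at most $C\lambda$ in every entry and Euclidean norm at most $C/\sqrt n$. The minimizer in Step~2 then has norm at most $C/\sqrt n$ as well. It does not depend on the outcomes, so $|\sum\gamma_i\varepsilon_i|\le C\lambda$ except with probability $e^{-(R+2)L}$.

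There are $O(p^R)$ calls, so these bounds hold for all of them with probability tending to one. The density ratio of the treated law to the control law is at most $\eta^{-2}$. By Hoeffding's inequality, this ratio divided by $n'$ is feasible in Step~3 with probability tending to one.

\emph{Induction.} On these events we claim that, in every call,
\begin{equation}\label{eq:induct}
|\Est_q(v)-v^\top\theta|\le C\lambda^{1-\alpha^q}\|v\|_2,\qquad
|\Sum_q(b)-b^\top\theta|\le Ck\lambda^{\alpha-\alpha^{q+1}}\|b\|_\infty .
\end{equation}
The first bound holds for $q=0$ because $\|\theta\|_2\le C$.

Suppose that the first bound holds at level $q$, and let $x=\lambda^{1-\alpha^q}$. Each $\Est_q(b^{(j)})$ is within $E=Cx\sqrt{D_q}\|b\|_\infty$ of $\theta^\top b^{(j)}$. At most $k+1$ of these targets are nonzero. If a nonzero target is dropped, then a zero target was kept, so the dropped target is at most $2E$ in absolute value. Adding the frequencies above $D_q$ by \eqref{eq:tail},
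\[
|\Sum_q(b)-b^\top\theta|\le3(k+1)E+CkD_q^{1/2-s}\|b\|_\infty\le Ckx^\alpha\|b\|_\infty .
\]
This is the second bound at level $q$. At the next level,
\[
\Est_{q+1}(v)-v^\top\theta=\sum_i\gamma_i\varepsilon_i+\{\Sum_q(b)-b^\top\theta\}+O(\|v\|_2/n).
\]
Since $\|b\|_\infty\le K\lambda\|v\|_2$ and $k\lambda^\alpha\le1$, its absolute value is at most $C\lambda^{1-\alpha^{q+1}}\|v\|_2$. This proves \eqref{eq:induct}.

\emph{Conclusion.} Apply the second bound with $q=R$ in Step~3, and average over the rotations. This gives
\[
\hat\mu_c-\mu_c=\sum_{W_i=0}\gamma_i\varepsilon_i+O_p\big(k\lambda^{1+\alpha(1-\alpha^R)}+n^{-1}\big).
\]
The remainder is $o_p(n^{-1/2})$ by hypothesis. The averaged weights do not depend on the outcomes, and they lie in $[0,K/n]$. They sum to $1+O(\lambda)$ because $\Phi$ contains the constant. Lyapunov's theorem now applies as in Theorem~\ref{thm:upper}.
\end{proof}

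\end{document}
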